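# UNIQUENESS AND NONUNIQUENESS OF CROSS-VALIDATION SELECTED SMOOTHING PARAMETERS IN LOCAL CONSTANT REGRESSION WHEN THE LEADING BIASES CANCEL

Claude

*Autonomous unpublished manuscript*

We study least squares cross-validation for local constant regression with $p$ continuous covariates, assuming infinitely smooth models, errors with all moments, a compactly supported kernel, and a polynomially shrinking search set. Given a leading bias matrix with positive diagonal, we show that the selected smoothing parameters are asymptotically unique in every model with that matrix if and only if the matrix satisfies the positivity condition of Li and Zhou (2005) or has rank $p-1$. For each remaining matrix with positive diagonal we construct a model, including its weight function, in which the normalized smoothing parameters converge in distribution to two distinct points, each with probability one half.

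## 1. MOTIVATION AND RESULTS

Distribution theory for kernel estimators with cross-validation (CV) selected smoothing parameters usually begins by replacing those parameters with nonstochastic equivalents. Härdle and Marron (1985) and Härdle, Hall, and Marron (1988) justify this step for a single smoothing parameter. With one parameter per covariate, the existence of a unique benchmark is a real restriction. Yang and Tschernig (1999) study this question for local linear regression, and Hall, Racine, and Li (2004) and Li and Racine (2004) assume that a matrix $A$ of leading bias terms is positive definite. Li and Zhou (2005) show that the leading term of the CV function has a unique minimizer exactly when $z'Az>0$ for all nonzero $z\ge0$.

If their condition fails, the leading biases can cancel and the leading term has no minimizer. The CV function itself still has one. In this note we ask how far the condition on $A$ can be weakened before this actual minimizer ceases to be asymptotically nonstochastic.

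Let $(X_i,Y_i)$ be i.i.d., with $X_i\in\mathbb R^p$, $Y_i=g(X_i)+u_i$, $E(u_i|X_i)=0$, and $\sigma^2(x)=E(u_i^2|X_i=x)$. A *model* consists of such a distribution and a continuous, compactly supported weight function $w\geq0$, $w\not\equiv0$. On a neighborhood of the support of $w$ we require that $X_i$ have a density $f>0$, that $\sigma^2>0$, that $f,g,\sigma^2$ be infinitely differentiable, and that every conditional moment of $u_i$ be bounded.

Let $k$ be a symmetric, compactly supported, Lipschitz density. Put $K(v)=\prod_jk(v_j)$, $\kappa=\int k^2$, and $\kappa_s=\int v^sk(v)\,dv$. Because $k$ is not normal, there is a least $\rho\ge2$ for which its cumulant of order $2\rho$ is nonzero; $\rho=2$ for the Epanechnikov kernel. Fix $0<\epsilon<1/\{\rho(p+8)\}$. With $\hat g_{-i}$ the leave-one-out local constant estimator, let $\hat h$ minimize¹

$$CV(h)=n^{-1}\sum_{i=1}^n\{Y_i-\hat g_{-i}(X_i)\}^2w(X_i)$$

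over $\mathcal H_n=\{h>0:\max_jh_j\le n^{-\epsilon},\ nh_1\cdots h_p\ge n^\epsilon\}$. We call $\hat h$ *asymptotically unique* if $\hat h_j/h_{nj}\xrightarrow{p}1$ for all $j$ and some nonstochastic $h_{nj}$.

Write $z_j=h_j^2$ and $hv=(h_1v_1,\dots,h_pv_p)$. The smoothing bias is

$$b(z,x)=\frac{\int K(v)(fg)(x+hv)\,dv}{\int K(v)f(x+hv)\,dv}-g(x)=\sum_{j=1}^pB_j(x)z_j+O(|z|^2),\tag{1.1}$$

where $B_j=(\kappa_2/2)f^{-2}\partial_j(f^2\partial_jg)$. With $c_0=\kappa^p\int\sigma^2w$, define

$$A_{js}=c_0^{-1}\int B_jB_s\,wf\,dx,\qquad \mu=\min_{z\ge0,\,|z|=1}z'Az,\qquad \mathcal N_+=\{z\ge0:Az=0\}.$$

Theorem 1.1 of Li and Zhou (2005) states that $\chi(z)=z'Az+(z_1\cdots z_p)^{-1/2}$ has a unique minimizer in $(0,\infty)^p$ if and only if $\mu>0$, that is, $\mathcal N_+=\{0\}$. Our first result shows that $\hat h$ is asymptotically unique under a weaker condition.

**THEOREM 1.1.** *If a model has $\mu>0$ or $\operatorname{rank}A=p-1$, then there are constants $a_j,c_j>0$ such that $n^{a_j}\hat h_j\xrightarrow{p}c_j$ for $j=1,\dots,p$.*

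The exponents are given in the proof. If the bias cancels to a sufficiently high order, the limit lies on the upper boundary of the search set and depends on $\epsilon$.

Our main result shows where the improvement stops.

**THEOREM 1.2.** *Let $A$ be any $p\times p$ positive semidefinite matrix with $\mu=0$ and $\operatorname{rank}A\le p-2$, such that $\mathcal N_+$ is not a coordinate half-axis. Let $\Lambda>2$. There is a model with this matrix $A$, with conditionally normal errors and with $f,g,\sigma^2,w\in C^\infty(\mathbb R^p)$, in which*

$$(n^{a_1}\hat h_1,\dots,n^{a_p}\hat h_p)\xrightarrow{d}\tfrac12\delta_{c^{(1)}}+\tfrac12\delta_{c^{(2)}}.\tag{1.2}$$

*Here $a_j>0$, $\delta_c$ is the point mass at $c$, $c^{(1)},c^{(2)}\in(0,\infty)^p$, and $c_j^{(1)}>\Lambda c_j^{(2)}$ for some $j$. The model and the limit do not depend on $\epsilon$, and $\hat h$ is interior to $\mathcal H_n$ with probability tending to one.*

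If $\mathcal N_+$ contains the $j$th half-axis, then $A_{jj}=0$. The two theorems therefore give a complete answer when every covariate contributes a leading bias.

**COROLLARY 1.3.** *Let $A$ be positive semidefinite with positive diagonal. Then $\hat h$ is asymptotically unique in every model with matrix $A$ if and only if*

$$\mu>0\quad\text{or}\quad\operatorname{rank}A=p-1.$$

With two covariates, Theorem 1.1 gives uniqueness whenever $A\ne0$. Section 2 ends with explicit examples for the Epanechnikov kernel and suitable weights, with ties broken symmetrically. For $p=3$, uniqueness fails with independent covariates and a quadratic $g$. For $p=4$, even the rate is random: $\hat h_1$ has order $n^{-1/17}$ or $n^{-2/17}$, each with limiting probability one half.

That curvatures of opposite sign can cancel a kernel bias is an old observation; see Terrell and Scott (1992) for pointwise density estimation. Hall, Li, and Racine (2007) and Conn and Li (2019) study CV under other degeneracies, namely irrelevant covariates and index structure. In (1.2), all smoothing parameters tend to zero and all covariates may be relevant. We do not treat discrete covariates, or the case in which $\operatorname{rank}A\le p-2$ and $\mathcal N_+$ is a coordinate half-axis.

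## 2. PROOFS AND DISCUSSIONS

Let $H=h_1\cdots h_p$, $\nu=(nH)^{-1}$, and $w_i=w(X_i)$, and let $\|\cdot\|$ be the norm of $L^2(wf)$. Put

$$R_n(h)=\|b(z,\cdot)\|^2+c_0\nu,\qquad CV_0(h)=CV(h)-n^{-1}\sum_iw_iu_i^2.$$

Since $b$ is smooth and even in each $h_j$, it has Taylor expansions in $z$ of all orders, uniformly on the support of $w$. The letters $c,C$ denote positive constants that may change from line to line.

We begin with two lemmas of a standard kind. The first is a version of the asymptotic optimality theorem of Härdle and Marron (1985). It is important that it retains the exact bias.

**LEMMA 2.1.** $\sup_{h\in\mathcal H_n}|CV_0(h)/R_n(h)-1|\xrightarrow{p}0$.

**Proof.** When $w_i>0$, let $W_{il}$ be the weight of $Y_l$ in $\hat g_{-i}(X_i)$, and let $\beta_i=\sum_lW_{il}g(X_l)-g(X_i)$. Set the other entries of $W$ and $\beta$ to zero, and let $\Omega=\operatorname{diag}(w_i)$. Then $CV_0=M_n+Z_n$, where

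$$M_n=n^{-1}\sum_iw_i\Big\{\beta_i^2+\sum_lW_{il}^2\sigma^2(X_l)\Big\},\qquad Z_n=\mathbf a'u+u'Qu-E(u'Qu|X),$$

$$\mathbf a=2n^{-1}(W-I)'\Omega\beta,\qquad Q=n^{-1}(W'\Omega W-\Omega W-W'\Omega).$$

On $\mathcal H_n$ we have $h_j\ge1/n$, so kernel sums are Lipschitz in $h$ with constants polynomial in $n$. Uniform bounds therefore reduce to bounds on a grid of polynomial size.

Apply Bernstein's inequality on such a grid, conditioning on $X_i$ for the statements about row or column $i$. We obtain an event $\mathcal G_n$, determined by the covariates and of probability $1-O(n^{-s})$ for every $s$, on which the following hold uniformly in $h$ and in $i$ with $w_i>0$. The sums $\sum_{l\ne i}K((X_l-X_i)/h)$ have exact order $nH$, every row and column of $W$ has $O(nH)$ nonzero entries, and

$$\beta_i=b(z,X_i)+O(|h|\nu^{1/2}\log n),\tag{2.1}$$

$$\sum_lW_{il}^2\sigma^2(X_l)=\nu\{\kappa^p\sigma^2(X_i)/f(X_i)+o(1)\},$$

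$$n^{-1}\sum_iw_ib(z,X_i)^2=\|b\|^2+O(\|b\|n^{-1/2}\log n+n^{-1}\log^2n).$$

For (2.1), the summands $K((X_l-X_i)/h)\{g(X_l)-g(X_i)-b(z,X_i)\}$ have conditional mean zero, size $O(|h|)$, and variance $O(|h|^2H)$. Since $nR_n\ge cn^\epsilon$, it follows that $M_n/R_n\xrightarrow{p}1$ uniformly.

Whittle's (1960) inequalities state that, for independent centered $u_i$ with bounded moments of order $2s$, $s\ge 2$, the $L^s$ norms of $\mathbf a'u$ and $u'Qu-Eu'Qu$ are at most $C|\mathbf a|$ and $C\|Q\|_F$. Here $\|\cdot\|_F$ is the Frobenius norm. On $\mathcal G_n$, $W$ has bounded row and column sums, so $\|W\|_{op}\le C$. Also $\|W\|_F\le CH^{-1/2}$. The conditional $L^s$ norm of $Z_n$ is thus at most

$$C\{(R_n/n)^{1/2}+n^{-1}H^{-1/2}\}\le CH^{1/2}R_n.$$

Markov's inequality on the grid, with $s$ large, gives

$$\sup_{\mathcal H_n}|Z_n|/(H^{1/2}R_n)=O_p(n^\delta)\quad\text{for every }\delta>0.\tag{2.2}$$

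As $H\le n^{-\epsilon}$, the lemma follows. ∎

**LEMMA 2.2.** *For every $J$ there is a polynomial $\Pi$ with $\Pi(0,0)=c_0$ such that, uniformly on $\mathcal H_n$,*

$$EM_n=\|b\|^2+\nu\{\Pi(z,\nu)+O(H+|z|^J+\nu^J)\}.$$

*Separated pieces of the support of $w$ contribute additively to $\Pi$. A piece near which $f=1$, $g=0$, and $\sigma^2$ is a polynomial in $x_1$ contributes*

$$\sum_{l\ge0}\theta_lz_1^l\pi_l(\nu),\qquad \theta_l=\int w\,\partial_1^{2l}\sigma^2\,dx,\tag{2.3}$$

*where the integral is over the piece, the polynomials $\pi_l$ depend only on $K$ and $J$, and $\pi_l(0)>0$.*

**Proof.** We have $EM_n=\int E\{\hat g(x)-g(x)\}^2wf\,dx$, where $\hat g$ uses $n-1$ observations. Put $K_l=K((X_l-x)/h)$, $\nu_1=\{(n-1)H\}^{-1}$, and $g_h=g+b$. Define

$$\hat f=\nu_1\sum_lK_l,\qquad f_h=E\hat f,\qquad U_0=\hat f-f_h,\qquad U_1=\nu_1\sum_lK_l\{Y_l-g_h(x)\}.$$

Both $U_0$ and $U_1$ are centered, with $L^s$ norms $O(\nu^{1/2})$ by Rosenthal's inequality. The event $|U_0|>f_h/2$ contributes less than any power of $n^{-1}$, by Bernstein's and Hölder's inequalities. Off this event, expand

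$$(\hat g-g)^2=b^2+2bU_1/(f_h+U_0)+U_1^2/(f_h+U_0)^2$$

in powers of $U_0$ through order $2J+2$. The expected remainder is $O(\nu^{J+1})$.

Each resulting moment is a sum of products of joint cumulants of orders $s\ge2$. A cumulant of order $s$ containing $j\le2$ copies of $U_1$ equals

$$\nu^{s-1}\Big\{\int K(v)^sE[\{Y-g_h(x)\}^j\,|\,X=x+hv]f(x+hv)\,dv+O(H)\Big\}.$$

This integral, $b$, and $1/f_h$ are smooth and even in each component of $h$. Taylor expansion and integration over $x$ give $\Pi$.

On a piece of the special form, $b=0$ and $f_h=1$. The integral is constant for $j=0$, zero for $j=1$, and equal to $\sum_lz_1^l\partial_1^{2l}\sigma^2(x)\int K^sv_1^{2l}/(2l)!$ for $j=2$. This gives (2.3), with $\pi_l(0)=\int K^2v_1^{2l}/(2l)!$. ∎

**Proof of Theorem 1.1.** If $\mu>0$, then $R_n=c_0n^{-4/(p+4)}\chi(n^{2/(p+4)}z)\{1+o(1)\}$ uniformly. The function $\chi$ has compact sublevel sets, so Lemma 2.1 and the theorem of Li and Zhou give the result with $a_j=1/(p+4)$.

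Now let $\mu=0$ and $\ker A=\mathbb Rv$. After relabeling, $v\ge0$ and $v_1=\max_jv_j=1$. Write $Be=\sum_jB_je_j$. Then $\|Be\|\ge c|e|$ whenever $e_1=0$.

Call a polynomial curve $\gamma$ *admissible* if $\gamma_1(t)=t$, $\gamma(t)=tv+O(t^2)$, and $\gamma(t)\ge0$ for small $t>0$. Fix an integer $N>1/\epsilon$. Let $m\le N$ be the largest integer for which some admissible curve has $\|b(\gamma(t),\cdot)\|=O(t^m)$. The curve $tv$ shows that $m\ge2$.

Choose a curve attaining $m$ and delete its terms of degree at least $m$. This preserves admissibility and the bound. Let $\alpha_jt^{l_j}$, $\alpha_j>0$, be the lowest term of $\gamma_j$, with $l_j=\infty$ if $\gamma_j\equiv0$. Write $z=\gamma(t)+e$ with $t=z_1$. For some $q\in L^2(wf)$, Taylor expansion gives

$$b(z,\cdot)=t^mq+Be+O\{|z|(t^m+|e|)\}.\tag{2.4}$$

If $m<N$, then

$$\|sq+Be\|\ge c(s+|e|)\tag{2.5}$$

on the closed cone where $s\ge0$, $e_1=0$, and $e_j\ge0$ whenever $l_j=\infty$. Otherwise compactness would give such an $e$ with $q+Be=0$. Then $\gamma(t)+t^me$ would be admissible with bias $O(t^{m+1})$, contradicting the choice of $m$.

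Define $m'\in(1,N)$ by $4m'+\sum_j\min(l_j,m')=1/\epsilon$, and put

$$\bar m=\min(m,m'),\qquad r_j=\min(l_j,\bar m),\qquad r=\sum_jr_j,\qquad\tau=n^{-2/(4\bar m+r)}.$$

If $m'\le m$, then $\tau=n^{-2\epsilon}$, and we set $\bar s=1$. Otherwise $\tau=o(n^{-2\epsilon})$, and we set $\bar s=\infty$. Substitute $t=\tau s$ and $e=\tau^{\bar m}y$. Then

$$\tau^{-r_j}z_j\to\bar z_j=\alpha_js^{l_j}I(l_j\le\bar m)+y_jI(l_j\ge\bar m),$$

$$\tau^{-2\bar m}R_n\to F(s,y)=\|I(\bar m=m)s^mq+By\|^2+c_0(\bar z_1\cdots\bar z_p)^{-1/2},$$

locally uniformly on $\mathcal D=\{(s,y):y_1=0,\ s\le\bar s,\ \bar z>0\}$.

Every point of $\mathcal D$ with $s<\bar s$ gives an element of $\mathcal H_n$ for large $n$, because $z=\tau sv+o(\tau)$ and $nH\ge cn^{4/(p+4)}$. Conversely, suppose that $h\in\mathcal H_n$ and $R_n\le C\tau^{2\bar m}$. Then $(s,y)$ is bounded. This follows from (2.4) and (2.5) if $\bar m=m$, and from (2.4) and $s\le1$ if $\bar m<m$. The variance term then keeps each $\bar z_j$ away from zero, so $(s,y)$ stays in a compact subset of $\mathcal D$. For the same reasons, $F$ has compact sublevel sets.

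If $\bar m=m$, regard $F$ as a function of $(s^m,y)$. Both terms are convex. The second is a product of negative powers of $s^m$ and of the $y_j$ with $l_j=\infty$, and is strictly convex in those variables. The first is strictly convex in $y$ for fixed $s$. Hence $F$ is strictly convex.

If $\bar m<m$, then $F$ is strictly decreasing in $s$, and $F(1,\cdot)$ is strictly convex. In both cases $F$ has a unique minimizer. Lemma 2.1 gives the result, with $a_j=r_j/(4\bar m+r)$ and with $c_j^2$ the value of $\bar z_j$ at that minimizer. ∎

**Remark 2.1.** Take a uniform design, the Epanechnikov kernel, and $g=x_1^4-6x_1^2x_2^2+x_2^4$. Then

$$b=6\kappa_2(z_1-z_2)(x_1^2-x_2^2)+\kappa_4(z_1^2+z_2^2)-6\kappa_2^2z_1z_2.$$

Here $\mu=0$, so $\chi$ has no minimizer. However, $\bar m=m=2$ and $r=2$, so each $n^{1/10}\hat h_j$ converges to a positive constant. Moreover $R_n(\hat h)$ has order $n^{-4/5}$, compared with the usual bivariate order $n^{-2/3}$.

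**Proof of Theorem 1.2.** We construct a higher order risk with two minimizers and then make the two minima agree so closely that sampling noise decides between them.

*Step 1: Local building blocks.* A *patch* is a small cube carrying formulas for $f$ and $g$, together with a smooth nonnegative function supported in its interior that will serve as $wf$. Translating a patch, or multiplying $f$ by a constant while holding $wf$ fixed, leaves its contribution to $\|b\|^2$ unchanged. Contributions of separated patches add. We use three types.

(I) If $f=1$ and $g=\sum_j\alpha_jx_j^2/\kappa_2$, then $b=\alpha'z$.

(II) Let $f=e^{\omega x_1}$ with $\omega>0$, and let $g=\alpha_1x_1/(\kappa_2\omega)+\sum_{j\ge2}\alpha_jx_j^2/\kappa_2$. With $\psi(s)=\log\int e^{sv}k(v)\,dv$,

$$b=\frac{\alpha_1h_1\psi'(\omega h_1)}{\kappa_2\omega}+\sum_{j\ge2}\alpha_jz_j=\alpha'z+c_*\alpha_1\omega^{2\rho-2}z_1^\rho+O(z_1^{\rho+1}).\tag{2.6}$$

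Here $c_*\ne0$ depends only on $k$, and the remainder is an analytic function of $z_1$ alone.

(III) Let $\varphi_j(t)=t+\alpha_jt^4/24$ for $j=0,1,2$. Near the origin, with $t=\varphi_1(x_1)+\varphi_2(x_2)$, take

$$g=\varphi_0(t),\qquad f=\{\varphi_0'(t)\varphi_1'(x_1)\varphi_2'(x_2)\}^{-1/2}.$$

Then $f^2\partial_jg$ does not depend on $x_j$, so every $B_j$ vanishes. Thus $b=q_x(z_1,z_2)+O\{(z_1+z_2)^3\}$ for a quadratic form $q_x$ that is continuous in $x$. With $s=x_1+x_2$, the quartic Taylor term of $fg$ at the origin is

$$(\alpha_0s^4+\alpha_1x_1^4+\alpha_2x_2^4)/24-s(\alpha_0s^3+\alpha_1x_1^3+\alpha_2x_2^3)/12.$$

Since $f(0)=1$ and $g(0)=0$,

$$q_0=-\frac{\kappa_4}{24}\{(\alpha_0+\alpha_1)z_1^2+(\alpha_0+\alpha_2)z_2^2\}-\frac{\kappa_2^2}{4}\alpha_0z_1z_2,$$

which is an arbitrary binary quadratic form. Any two coordinates may be used.

For an index set $T$ with $|T|\geq 2$, finitely many patches of type III in the coordinates $T$ contribute

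$$G(z_T)=P(z_T)+O(|z_T|^5)$$

to $\|b\|^2$, where $P$ is a quartic form. The attainable forms make up a convex cone $\mathcal P$. Concentrating $wf$ near the origin shows that its closure $\overline{\mathcal P}$ contains every sum of squares of binary quadratic forms. In particular it contains $\sum_{j\in T}z_j^4$. Hence the convex set $\mathcal P_+$ of members of $\mathcal P$ that are positive away from zero is dense in $\overline{\mathcal P}$.

*Step 2: Realizing $A$ and rescaling.* Write $A=L'L$, with $L$ of full row rank. For each row $\alpha'$ of $L$ we use one patch of type I or II with $\int wf=1$. Let $\Gamma(z)$ be the vector of their biases. We add patches of type III with $P\in\mathcal P_+$, so that

$$\|b\|^2=|\Gamma(z)|^2+G(z_T).\tag{2.7}$$

Step 4 will arrange $c_0=1$, so the model has the prescribed matrix $A$.

Choose $v\in\mathcal N_+$ with the largest possible support, and call this support $S$. Adding a large multiple of $v$ shows that

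$$d\in\ker A\ \text{ and }\ d_j\ge0\text{ for all }j\notin S\quad\Longrightarrow\quad d\in\operatorname{span}\mathcal N_+.\tag{2.8}$$

In each of two cases we now define $T$, a subspace $\mathcal E\subset\mathbb R^T$ of dimension at least two, and a substitution $z=\zeta(\tau,y,\eta)$. The variable $y$ ranges over $\mathcal C=\mathcal E\cap(0,\infty)^T$.

*Case (a): $\dim\operatorname{span}\mathcal N_+\ge2$.* Use type I, so that $\Gamma(z)=Lz$. Let $T=S$ and $\mathcal E=\operatorname{span}\mathcal N_+$. Let $\eta$ range over the vectors in $\mathbb R^p$ that are orthogonal to $\mathcal E$ and positive off $S$. By (2.8), $|L\eta|\ge c|\eta|$ on the closure of this set. Labeling the coordinates so that $1\in S$, put

$$\zeta=\tau y+\tau^2\eta,\qquad \lambda(y)=y_1,\qquad m=2,$$

with $r_j=1$ on $S$ and $r_j=2$ off $S$.

*Case (b): $\mathcal N_+=\mathbb R_+v$.* Take $v_1=1$ and $T=S^c$. By (2.8) and $\dim\ker A\ge2$, $T$ is nonempty. Since $\mathcal N_+$ is not a coordinate half-axis, $A_{11}>0$. Multiplying $L$ on the left by an orthogonal matrix, we may assume that every row has $\alpha_1\ne0$.

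Use type II with $\omega^{2\rho-2}=N-\alpha'\mathbf 1/(c_*\alpha_1)$, where $N$ is large and common to all rows. The coefficient of $z_1^\rho$ in (2.6) is then $c_*N\alpha_1-\alpha'\mathbf 1$. As $L$ is onto, we can write

$$\Gamma(z)=L\{z-\phi(z_1)\},$$

where $\phi$ is analytic, $\phi(t)=O(t^\rho)$, and $\phi_T(t)=t^\rho\mathbf 1+O(t^{\rho+1})$. Replacing $\phi$ by $\phi-\phi_1v$, we may also take $\phi_1=0$.

Let $D=\{d\in\ker A:d_1=0\}$ and $\mathcal E=\{s\mathbf 1+d_T:s\in\mathbb R,\ d\in D\}$. If $s\le0$ and $s\mathbf 1+d_T\ge0$, then (2.8) gives $d=0$ and hence $s=0$. Therefore $s=s(y)$ and $d=d(y)$ are well-defined linear functions of $y\in\mathcal E$, $\dim\mathcal E=\dim\ker A\ge2$, and $s(y)\ge c|y|$ on $\mathcal C$.

Let $\eta$ range over the orthogonal complement of $D$ in $\{z:z_1=0\}$, on which $L$ is injective. Put

$$\zeta=\tau\lambda v+\phi(\tau\lambda)+\tau^\rho d(y)+\tau^{2\rho}\eta,\qquad\lambda=\lambda(y)=s(y)^{1/\rho},\qquad m=2\rho,$$

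with $r_j=1$ on $S$ and $r_j=\rho$ off $S$.

In both cases let $r=\sum_jr_j$, $\tau=n^{-2/(4m+r)}$, and $\xi=(y,\eta)$. The functions $\bar\zeta_j(\tau,\xi)=\tau^{-r_j}\zeta_j$ extend smoothly to $\tau=0$, where they are positive. Also $\bar\zeta_1(0,\xi)=\lambda(y)$, $\zeta_T=\tau^{m/2}\{y+O(\tau)\}$, and $\Gamma(\zeta)=\tau^mL\eta$. Hence, locally uniformly,

$$\tau^{-2m}R_n\to F(\xi)=P(y)+\eta'A\eta+V_0(\xi),\qquad V_0(\xi)=\prod_j\bar\zeta_j(0,\xi)^{-1/2}.\tag{2.9}$$

Since $4m+r\le\rho(p+8)<1/\epsilon$, every compact set of values of $\xi$ corresponds to interior points of $\mathcal H_n$ for large $n$.

Conversely, let $h\in\mathcal H_n$ and $R_n\le C\tau^{2m}$. By (2.7), $|\Gamma(z)|\le C\tau^m$ and $|z_T|\le C\tau^{m/2}$. In case (a) these inequalities bound $\eta$ and then $y$. In case (b), decompose $z=tv+\phi(t)+d+\tau^m\eta$, with $t=z_1$ and $d\in D$. The first inequality bounds $\eta$. The second, with the injectivity of $(s,d)\mapsto s\mathbf 1+d_T$, gives $t^\rho+|d|\le C\tau^\rho$. In both cases the variance term then bounds each $\tau^{-r_j}z_j$ away from zero, so $\xi$ stays in a compact subset of its domain.

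By Lemma 2.1, the distance from the selected value $\hat\xi$ to the set of minimizers of $F$ therefore tends to zero in probability.

*Step 3: Two minimizers.* For fixed $y$, $F$ has compact sublevel sets in $\eta$ and a positive definite Hessian in $\eta$; in case (a) this uses (2.8). Its minimum over $\eta$ is $P(y)+V(y)$, where

$$V(y)=c\prod_{j\in T}y_j^{-2/(4+|S^c|)}\ \text{ in case (a)},\qquad V(y)=c\,s(y)^{-|S|/(2\rho)}\prod_{j\in T}y_j^{-1/2}\ \text{ in case (b)}.$$

The first formula follows by rescaling $\eta$. Thus $V$ is homogeneous of negative degree, is strictly decreasing in the coordinatewise order, and tends to infinity at the boundary of $\mathcal C$.

The smooth hypersurface $\Sigma=\{y\in\mathcal C:V(y)=1\}$ meets each ray of $\mathcal C$ once, transversally, and is bounded away from zero. It is unbounded because $\dim\mathcal E\ge2$. Consequently $\lambda$ is unbounded on $\Sigma$, after a suitable choice of the label $1\in S$ in case (a). Choose $y^1,y^2\in\Sigma$ with $\lambda(y^1)>\Lambda^2\lambda(y^2)$. These points are not proportional, and $y^1-y^2$ has entries of both signs. Define

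$$P_*(y)=\sum_{i,j\in T}\Big(\frac{y_i}{y_i^1}-\frac{y_j}{y_j^1}\Big)^2\Big(\frac{y_i}{y_i^2}-\frac{y_j}{y_j^2}\Big)^2\in\overline{\mathcal P},$$

where the superscripts in the denominators label the two points.

If two equivalence relations on a set together relate every pair, then one of them relates every pair. Hence $P_*$ vanishes only on the lines $\mathbb Ry^1$ and $\mathbb Ry^2$. The same fact, applied to the differentials of the products being squared, shows that the Hessian of $P_*$ at $y^i$ has null space $\mathbb Ry^i$. So $y^1,y^2$ are nondegenerate minimizers of $P_*$ on $\Sigma$, and $P_*\ge c|y|^4$ on $\Sigma$ outside any given neighborhoods of them.

By the implicit function theorem, every quartic form $P$ in a small convex neighborhood of $P_*$ has two nondegenerate local minimizers on $\Sigma$, close to $y^1$ and $y^2$, and no other point can be a global minimizer. Let $\Delta(P)$ be the difference between its values at these two points. The function $\Delta$ is continuous, and

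$$\Delta(P_*+\delta y_j^4)=\delta\{(y_j^1)^4-(y_j^2)^4\}+o(\delta)\quad\text{as }\delta\downarrow0.$$

Thus $\Delta$ takes both signs on $\overline{\mathcal P}$ arbitrarily near $P_*$. Since $\mathcal P_+$ is dense and convex, it contains forms $P$ arbitrarily near $P_*$ with $\Delta(P)=0$. Fix one sufficiently near.

Minimizing $P+V$ along rays, and then restoring $\eta$, shows that $F$ has exactly two global minimizers $\xi^1,\xi^2$, both nondegenerate. The two radial factors are equal, so the corresponding values of $\lambda$ satisfy $\lambda_1>\Lambda^2\lambda_2$.

Finally, the scaling $(y,\eta)\mapsto(ty,t^2\eta)$ multiplies $P+\eta'A\eta$ by $t^4$ and $V_0$ by $t^{-r/m}$. Stationarity at $t=1$ gives

$$V_0(\xi^1)=V_0(\xi^2)=\frac{4m}{4m+r}\min F.\tag{2.10}$$

*Step 4: Matching the minima to higher order.* Separate the patches, and scale $f$ so that their total probability is below $1/4$. Recover $w$ from the prescribed $wf$. On these patches take $\sigma^2$ constant, with $\kappa^p\int\sigma^2w=1/2$.

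Add one last small patch, centered at the origin, on which $f=1$, $g=0$, and $\sigma^2$ is an even polynomial in $x_1$ of degree at most $2r$. It has no bias. In (2.3) we set $\theta_0=1/(2\kappa^p)$, so that $c_0=1$.

The numbers $\theta_1,\dots,\theta_r$ can be prescribed arbitrarily. Indeed, take $w$ to be $\theta_0$ times a smooth density concentrated near the origin, and solve the triangular linear system for the coefficients of $\sigma^2$. As the support shrinks, the solution converges to a polynomial equal to one at the origin. It is therefore eventually positive near the support.

Extend $f,g,\sigma^2$ smoothly to $\mathbb R^p$, with $\int f=1$ and $\sigma^2>0$, and take conditionally normal errors.² By (2.7) and Lemma 2.2 with $J$ large,

$$\tau^{-2m}EM_n=\Phi(\tau,\xi)+O(\tau^{r/2})\tag{2.11}$$

locally uniformly, where $\Phi$ is smooth and $\Phi(0,\cdot)=F$.

Choose disjoint closed balls $\mathcal B_i$ around $\xi^i$ on which $\Phi(\tau,\cdot)$ is uniformly strongly convex for small $\tau$. Its minimizer $\xi^i_\tau$ and minimum $d_i(\tau)$ on $\mathcal B_i$ are smooth in $\tau$, and $d_1(0)=d_2(0)$. By (2.3) and (2.10), adding $t$ to $\theta_l$, $l\ge1$, changes $d_1-d_2$ by

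$$t\,\pi_l(0)V_0(\xi^1)(\lambda_1^l-\lambda_2^l)\tau^l+O(\tau^{l+1}).$$

The coefficient of $t\tau^l$ is nonzero. Choosing $\theta_1,\dots,\theta_r$ in succession, we obtain

$$d_1(\tau)-d_2(\tau)=O(\tau^{r+1}).\tag{2.12}$$

The model is now fixed.

*Step 5: The random choice.* Work on $\mathcal B_1\cup\mathcal B_2$, and put $\varsigma_n=\tau^{2m+r/4}$. There,

$$H\asymp\tau^{r/2},\qquad\nu\asymp\tau^{2m},\qquad|h|\asymp\tau^{1/2},\qquad\varsigma_n=n^{-1/2}\tau^m\asymp n^{-1}H^{-1/2}.$$

On every patch, $b(\zeta,x)=\tau^m\{b_0(\xi,x)+O(\tau)\}$, with $b_0$ bounded and uniformly Lipschitz in $\xi$. Hence (2.1) gives, on $\mathcal G_n$ and for $w_i>0$,

$$\beta_i=\tau^m\{b_0(\xi,X_i)+O(\tau^{1/2}\log n)\}.\tag{2.13}$$

We first show that the fluctuation of $M_n$ is negligible. Replace one $X_l$ by an independent copy, and suppose that both samples lie in $\mathcal G_n$. The $l$th summand of $nM_n$ changes by $O(\tau^{2m})$. Only $O(1/\nu)$ other summands change. In each of them, $\beta_i$ changes by $O(|h|\nu)$ and the variance part by $O(\nu^2)$. By (2.13), $M_n$ changes by $O(n^{-1}\tau^{m+1/2})$. Since $M_n$ is always bounded, this estimate also holds unconditionally in every $L^s$.

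For $s\ge2$, a martingale with $n$ increments of $L^s$ norm at most $\delta$ has $L^s$ norm at most $C_s n^{1/2}\delta$ (Burkholder, 1973). Applied to the Doob martingale of $M_n-EM_n$, this gives the bound $C_s\varsigma_n\tau^{1/2}$. Markov's inequality on a grid and (2.11) now yield

$$CV_0=\tau^{2m}\Phi(\tau,\xi)+Z_n(\xi)+o_p(\varsigma_n)\tag{2.14}$$

uniformly on the two balls.

By (2.2), (2.14), and strong convexity, there is $c>0$ such that every minimizer of $CV$ on $\mathcal B_i$ is within $n^{-c}$ of $\xi^i_\tau$, with probability tending to one. If $|\xi-\xi'|\le n^{-c}$, the Lipschitz property of $k$ gives $|W_{il}(\xi)-W_{il}(\xi')|\le Cn^{-c}\nu$ on $\mathcal G_n$. Together with (2.13) and the row and column counts, this implies

$$|\mathbf a(\xi)-\mathbf a(\xi')|+\|Q(\xi)-Q(\xi')\|_F\le Cn^{-c'}\varsigma_n$$

for some $c'>0$. By Whittle's inequalities and the grid argument, $Z_n(\xi)-Z_n(\xi')=o_p(\varsigma_n)$ uniformly over such pairs. Using (2.12), we conclude that

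$$\min_{\mathcal B_1}CV-\min_{\mathcal B_2}CV=Z_n(\xi_\tau^1)-Z_n(\xi_\tau^2)+o_p(\varsigma_n).\tag{2.15}$$

Next we bound the variance of this difference from below. Let $h^{(i)},W^{(i)},Q^{(i)}$ correspond to $\xi^i_\tau$, so that $h_1^{(1)}>2h_1^{(2)}$ for large $n$. Let $\ell$ be the right endpoint of the support of $k$. There is an open box $\mathcal O$ on which $v_1>\ell$ and $(K*K)(v)\ge c$.

Consider pairs $(i,l)$ for which $X_i$ lies in a fixed closed ball where $w>0$, and $(X_l-X_i)/h^{(1)}\in\mathcal O$. For these pairs $Q_{il}^{(2)}=W_{il}^{(1)}=W_{li}^{(1)}=0$, by the support of $k$. Bernstein's inequality shows that, with probability tending to one, there are at least $cn^2H$ such pairs, and all of them satisfy

$$nQ_{il}^{(1)}=\sum_jw_jW_{ji}^{(1)}W_{jl}^{(1)}\ge c\nu.$$

Thus $\|Q^{(1)}-Q^{(2)}\|_F\ge c\varsigma_n$, whereas $\|Q^{(1)}-Q^{(2)}\|_{op}\le C/n=o(\varsigma_n)$.

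Given the covariates, the leading term in (2.15) can be written as $\sum_i\{\vartheta_i(\varepsilon_i^2-1)+\alpha_i\varepsilon_i\}$, with independent standard normal $\varepsilon_i$. On an event of probability tending to one, its variance $s_n^2$ is at least $c\varsigma_n^2$, and $\max_i|\vartheta_i|=o(\varsigma_n)$. Its cumulant of order $j\ge3$ is bounded in absolute value by $C_j\max_i|\vartheta_i|^{j-2}s_n^2$. Hence (2.15), divided by $s_n$, converges in distribution to a standard normal variable.

It follows that $P(\hat\xi\in\mathcal B_i)\to1/2$ for $i=1,2$. With Step 2, this proves (1.2), where $a_j=r_j/(4m+r)$ and $c_j^{(i)}=\bar\zeta_j(0,\xi^i)^{1/2}$. ∎

We close with two explicit examples in which symmetry replaces Steps 4 and 5. Both use $k(v)=\frac34(1-v^2)_+$ and independent standard normal errors. Any ties in minimizing $CV$ are broken symmetrically in $h_1$ and $h_2$.

**Example 2.1 (three independent covariates).** Let $f=27(x_1x_2x_3)^2$ on $[0,1]^3$ and $g=x_1^2+x_2^2-x_3^2$. Since $\kappa_2=1/5$ and $\kappa_4=3/35$,

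$$b=z_1+z_2-z_3-\frac4{35}\Big(\frac{z_1^2}{x_1^2}+\frac{z_2^2}{x_2^2}-\frac{z_3^2}{x_3^2}\Big)+O(|z|^3).$$

So $A$ has rank one and positive diagonal. The functions $1,x_1^{-2},x_2^{-2},x_3^{-2}$ are linearly independent, so $\|b\|\asymp|z_1+z_2-z_3|+|z|^2$.

Let $wf$ be a probability density symmetric in $x_1,x_2$. Rescale as in case (a), and minimize over $\eta$ and along rays. Lemma 2.1 shows that every $\hat h_j$ has order $n^{-1/11}$, and that $\hat h_1^2/\hat h_2^2$ approaches the set of minimizers of

$$t\mapsto\{t(1+t)\}^{-4/3}\operatorname{Var}_{wf}\Big(\frac{t^2}{x_1^2}+\frac1{x_2^2}-\frac{(1+t)^2}{x_3^2}\Big).$$

Let $wf$ approach the uniform distribution on the segment $\{(s,s,3s/\sqrt5):1/4\le s\le1/2\}$, with convex supports shrinking to that segment. The variance is a polynomial in $t$ whose coefficients converge to those of a positive multiple of $(2t-1)^2(t-2)^2$. Fix a sufficiently concentrated $w$. By symmetry, $\hat h_1^2/\hat h_2^2$ is then within $0.01$ of $2$, or within $0.01$ of $1/2$, each with probability tending to one half.

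**Example 2.2 (a random rate).** Let $p=4$. Use three patches, placed and extended so that the model is symmetric in $x_1,x_2$. Two are of type I, with biases $e_1=z_3-z_1-z_2$ and $e_2=z_3-z_4$. On the third take

$$f\propto\exp(x_1+x_2+x_3/\sqrt2),\qquad g=5(x_1+x_2-2\sqrt2\,x_3+x_4^2).$$

Its bias is $e_3=\Psi(z_1)+\Psi(z_2)-4\Psi(z_3/2)+z_4$, where

$$\Psi(z)=5\sqrt z\,\psi'(\sqrt z)=z-z^2/35+2z^3/1575+O(z^4).$$

With $t=z_1+z_2$,

$$e_3=(2z_1z_2/35+t^3/1575)\{1+O(t)\}+O(|e_1|+|e_2|),$$

and therefore $\|b\|\asymp|e_1|+|e_2|+z_1z_2+t^3$.

If $\|b\|=\delta$, then $H\le C\delta^{5/6}$, and this order is attained exactly when $z_1z_2\asymp\delta$ and $t\asymp\delta^{1/3}$. Minimizing $\delta^2+n^{-1}\delta^{-5/6}$ gives $\delta\asymp n^{-6/17}$. By Lemma 2.1, with probability tending to one,

$$\max(\hat h_1,\hat h_2)\asymp n^{-1/17},\qquad\min(\hat h_1,\hat h_2)\asymp n^{-2/17}.$$

By symmetry, $\hat h_1$ has each of these orders with probability tending to one half.

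## NOTES

1. We set $0/0=0$ in $\hat g_{-i}$. On the event $\mathcal G_n$ in the proof of Lemma 2.1, $CV$ is continuous on the compact set $\mathcal H_n$, and $\hat h$ may be any measurable minimizer. Its definition off that event is immaterial.

2. Multiplying $w$ by a constant changes neither $A$ nor $\hat h$, so the customary normalization $w\le1$ can be imposed afterward.
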